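# How large is the optimal forward error at a finite noise level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of a problem with many solutions can be measured by the distance from a reference solution to the closest solution of a perturbed input. For feasible constant-rank equations, Dewaele and Vannieuwenhoven computed this distance in the limit of vanishing noise. We estimate it at finite noise levels. If the input–output pairs form a smooth manifold, we bound the domain of the closest-solution map and the error of its linearisation in terms of the latent condition number $\kappa$. These bounds have optimal exponents and are uniform over the points of maximal rank in a compact set. If the manifold is connected and real-analytic, we prove a two-sided estimate that also holds where the rank drops. Among the inputs within a small distance $\delta$ that have a solution within $\sqrt\delta$, the worst error plus $\delta$ is comparable to $\min\{(1+\kappa)\delta,\sqrt\delta\}$, uniformly on compact sets. The constants are explicit for real polynomial inverse problems and universal for holomorphic ones. We apply the results to two-factor and Tucker decompositions.

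## 1 Introduction

Many numerical problems do not single out one answer. A low-rank matrix has a continuum of factorisations $X=LR$, and a tensor has a continuum of Tucker decompositions. Such a problem is described by the set $\mathcal P\subseteq\mathcal X\times\mathcal Y$ of pairs $(x,y)$ in which $y$ solves the input $x$. Write $S_x$ for the set of solutions of $x$ and fix $(x_0,y_0)\in\mathcal P$. The *optimal forward error* of a perturbed input $x$ is $d_{\mathcal Y}(y_0,S_x)$.

Dewaele and Vannieuwenhoven [7] studied this error when $\mathcal P$ is given by a *feasible constant-rank equation* (FCRE) $F(x,y)=c$. They proved the asymptotically sharp bound
$$
d_{\mathcal Y}(y_0,S_x)\le\kappa\, d_{\mathcal X}(x_0,x)+o(d_{\mathcal X}(x_0,x)),\qquad \kappa=\|(\partial_yF)^\dagger\partial_xF\|, \tag{1.1}
$$
and called $\kappa$ the *latent condition number*. Since actual noise has a fixed size, three questions remain.

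- For which noise levels is the closest solution unique, and how large is the remainder in (1.1)?
- What happens when $\kappa$ is so large that the noise exceeds these levels?
- Can very small singular values of $\partial_yF$ then be ignored, as the pseudoinverse ignores the zero ones?

Consider the scalar equation $y^2/2=x$ at $y_0=\sigma\ge0$, where $\kappa=1/\sigma$. Increasing the input by $\delta$ moves the solution by $\sqrt{\sigma^2+2\delta}-\sigma$. Up to a constant factor, this is $\min\{\kappa\delta,\sqrt\delta\}$, also when $\sigma=0$. We show that this example is representative of analytic problems in general.

To state the result, let $E(\delta,\rho)$ be the largest optimal forward error among the inputs within distance $\delta$ of $x_0$ that have some solution within distance $\rho$ of $y_0$. Call a point of $\mathcal P$ *regular* if the projection $\mathcal P\to\mathcal X$ attains its maximal rank there. We put $\kappa=\infty$ at all other points.

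**Theorem 1.1** (informal version of Theorem 3.3). *Let $\mathcal X,\mathcal Y$ be Riemannian manifolds, let $\mathcal P\subseteq\mathcal X\times\mathcal Y$ be an embedded submanifold, and write $\gamma=\sqrt{1+\kappa^2}$. The following holds with constants that are uniform as $(x_0,y_0)$ ranges over a compact subset of $\mathcal P$.*

1. *At a regular point, the closest solution is unique and smooth on the inputs reached by the points of $\mathcal P$ within a distance of order $\gamma^{-1}$. Its linearisation has error $O(\gamma^3d_{\mathcal X}(x_0,x)^2)$. For an FCRE, these inputs include a ball with radius of order $\gamma^{-2}$.*
2. *If $\mathcal P$ is connected and real-analytic, then at every point and for all $\delta$ below a uniform threshold,*
$$E(\delta,\sqrt\delta)+\delta\asymp\min\{\gamma\delta,\sqrt\delta\}.$$

The first item contains the main theorem of [7] and answers the first question. The second answers the other two. The first-order prediction $\kappa\delta$ has the correct order until it reaches $\sqrt\delta$, and beyond that the error is at least of order $\sqrt\delta$. Small singular values therefore cannot be ignored.

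The main difficulty is the lower bound. Only solvable inputs are admitted, and these may form a singular set, so one cannot simply perturb $x_0$ along a singular vector. Moreover, the smallest singular values may be negligible compared with the nonlinear terms. The lower bound is in fact false for infinitely differentiable problems.

### 1.1 Notation

*Smooth* means infinitely differentiable. The open ball of radius $\rho$ around the origin is $B_\rho$. The $r$th largest singular value of $A$ is $\sigma_r(A)$, its Moore–Penrose inverse is $A^\dagger$, and $\delta/0:=\infty$. Linear and bilinear maps carry the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. On $\mathcal X\times\mathcal Y$ we use the distance $d=(d_{\mathcal X}^2+d_{\mathcal Y}^2)^{1/2}$. The local inverse of the Riemannian exponential map at $x$ is $\log_x$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

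### 1.2 Summary of contributions and outline

The main contribution is Theorem 3.3, which replaces the limit in (1.1) by uniform two-sided estimates. Theorem 3.4 gives explicit constants for inverse problems $G(y)=x$. Both are proved in Section 3, after a review of the asymptotic theory in Section 2. Section 4 shows that the exponents are optimal and that the hypotheses cannot be dropped.

Sections 5 and 6 treat two-factor and Tucker decompositions without full-rank assumptions. For two-factor decompositions whose factors and product have the same deficient rank, we also find the exact coefficient of $\sqrt\delta$.

## 2 Asymptotic theory of condition

Following Rice [16], the condition number of a smooth map between Riemannian manifolds is the norm of its differential. For an underdetermined problem, one must first choose the map.

Let $F:\mathcal X\times\mathcal Y\to\mathcal Z$ be smooth. The equation $F(x,y)=c$ is an FCRE if every $x$ has a solution and $DF$ and $\partial_yF$ have the same constant rank on $\mathcal X\times\mathcal Y$.

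**Theorem 2.1** ([7, Theorem 3.2]). *Let $(x_0,y_0)$ solve an FCRE with $\mathcal X$ and $\mathcal Y$ Riemannian. On some neighbourhood of $x_0$, the canonical solution map $H(x)=\arg\min_{y\in S_x}d_{\mathcal Y}(y_0,y)$ is well defined and smooth. Its differential at $x_0$ is $-(\partial_yF)^\dagger\partial_xF$, evaluated at $(x_0,y_0)$.*

The sign is the one obtained at the end of the proof in [7]. The theorem specifies neither the neighbourhood nor the error of the linearisation.

### 2.1 Related work

For inverse problems, the formula for $\kappa$ goes back to Dedieu [4]. Dewaele [6] extended Theorem 2.1 to equations with latent variables, again asymptotically and under constant-rank assumptions. In variational analysis, bounds such as (1.1) are studied under the name semiregularity [3].

Non-asymptotic results are known at regular points. Dedieu and Kim [5] analysed Newton's method for analytic systems of constant rank. For a surjective Jacobian, existence of a nearby solution follows from theorems of Graves type [9]. Polyak [15] showed in that case that small balls have convex images, and deduced Lagrangian duality on such balls. Item 1 of Theorem 3.4 adapts his radius and his convex Lagrangian to Jacobians that need not be surjective.

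At singular points, Hölder upper bounds for semialgebraic problems are derived from Łojasiewicz-type inequalities [11, 13]. Whether the local image of an analytic map depends on the chosen neighbourhood is studied in [10]. Openness of parametrisations onto their image is characterised in [12, 14] for several matrix factorisations. We are not aware of an earlier lower bound on the optimal forward error that matches the upper bound uniformly across a drop in rank.

Our lower bound combines Lyapunov–Schmidt reduction with Markov's inequality. Inequalities of this type for analytic functions are known, as is their derivation from Noetherianity [2, 8]. We include a proof of the version we need.

## 3 Proposed theory at finite noise levels

Throughout, $\mathcal X$ and $\mathcal Y$ carry smooth Riemannian metrics and $\pi:\mathcal P\to\mathcal X$ is the projection.

**Definition 3.1.** A *smooth problem* is an embedded submanifold $\mathcal P\subseteq\mathcal X\times\mathcal Y$. It is an *analytic problem* if, in addition, $\mathcal X$ and $\mathcal Y$ are real-analytic manifolds and $\mathcal P$ is a connected real-analytic submanifold. The *rank* $r$ of the problem is the maximal rank of $D\pi$, and we assume $r\ge1$. A point $p$ is *regular* if $D\pi(p)$ has rank $r$, and *singular* otherwise.

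By the identity theorem, the regular points of an analytic problem are dense. The following are analytic problems.

- The inverse problem $G(y)=x$, for any nonconstant analytic $G$ on a connected manifold.
- Any analytic equation $F(x,y)=z$ on a connected domain, with $(x,z)$ as the input. Its regular points are those where $\partial_yF$ has maximal rank.
- A connected component of a level set of an analytic map $F$ of constant rank, provided that $\pi$ is nonconstant on it. No condition on $\partial_yF$ is needed.

**Definition 3.2.** At a regular point $p_0=(x_0,y_0)$, define a linear map $K:T_{x_0}\mathcal X\to T_{y_0}\mathcal Y$ as follows. It takes $\dot x\in\operatorname{im}D\pi(p_0)$ to the shortest $\dot y$ with $(\dot x,\dot y)\in T_{p_0}\mathcal P$, and it vanishes on $(\operatorname{im}D\pi(p_0))^\perp$. Put $\kappa=\|K\|$ at regular points, $\kappa=\infty$ at singular points, and $\gamma=\sqrt{1+\kappa^2}$. The *worst-case error* at $p_0$ is
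$$
E(\delta,\rho)=\sup\{d_{\mathcal Y}(y_0,S_x)\mid (x,y)\in\mathcal P,\ d_{\mathcal X}(x_0,x)\le\delta,\ d_{\mathcal Y}(y_0,y)<\rho\}.
$$

The function $E$ is nondecreasing in both arguments, and $E(\delta,\rho)\le\rho$. The parameter $\rho$ excludes inputs that are solvable only on a distant part of $\mathcal P$. It plays the role of the neighbourhood of $y_0$ in [7, Corollary 3.5]. For an inverse problem, $\kappa=1/\sigma_r(DG(y_0))$.

**Theorem 3.3.** *Let $\mathcal P$ be a smooth problem of rank $r$ and let $\mathcal K\subseteq\mathcal P$ be compact. There is a constant $C\ge1$ such that the following holds at every $p_0=(x_0,y_0)\in\mathcal K$.*

1. *Let $p_0$ be regular and $0<\rho\le1/(C\gamma)$. Then $\widehat{\mathcal X}=\pi(\{p\in\mathcal P\mid d(p_0,p)<\rho\})$ is an embedded submanifold of dimension $r$. If $r=\dim\mathcal X$, it contains the open ball of radius $3\rho/(4\gamma)$ around $x_0$. Every $x\in\widehat{\mathcal X}$ has a unique solution $H(x)$ closest to $y_0$. The map $H$ is smooth, and*
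$$\|\log_{y_0}H(x)-K\log_{x_0}x\|\le C\gamma^3d_{\mathcal X}(x_0,x)^2. \tag{3.1}$$
2. *If $p_0$ is regular and $0<\gamma\delta\le\rho\le1/(C\gamma)$, then*
$$|E(\delta,\rho)-\kappa\delta|\le C\gamma^3\delta^2.$$
3. *If $\mathcal P$ is analytic and $0<\delta\le\rho\le\sqrt\delta\le1/C$, then, whether or not $p_0$ is regular,*
$$C^{-1}\min\{\gamma\delta,\rho\}\le E(\delta,\rho)+\delta\le C\min\{\gamma\delta,\rho\}. \tag{3.2}$$

The constant $C$ does not deteriorate as $p_0$ approaches the singular points of $\mathcal K$. The added $\delta$ in (3.2) accounts for problems such as $y=x^2$ at the origin, whose error is much smaller than the noise.

An FCRE is a smooth problem for which $\pi$ is a submersion [6, Proposition 5], and then $K=-(\partial_yF)^\dagger\partial_xF$. Thus item 1 contains Theorem 2.1. Locally, the problems with latent variables in [6] project onto smooth problems of this kind [6, proof of Theorem 8]. Items 1 and 2 therefore apply to them too.

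For inverse problems between Euclidean spaces, we can give the constants.

**Theorem 3.4.** *Let $B$ be the open ball of radius $\rho$ around $y_0$. Let $G:B\to\mathbb R^m$ be smooth, with $B\subseteq\mathbb R^n$, or let $G:B\to\mathbb C^m$ be holomorphic, with $B\subseteq\mathbb C^n$. Let $r\ge1$ be the maximal rank of $DG$, and suppose that $\|D^2G\|\le\beta$ on $B$, where $\beta>0$. Put $x_0=G(y_0)$, $A=DG(y_0)$ and $\sigma=\sigma_r(A)$.*

1. *Suppose that $2\beta\rho\le\sigma$. Then $G(B)-x_0$ is a smooth graph over an open subset of $\operatorname{im}A$ that contains the open ball of radius $\sigma\rho-\beta\rho^2/2$. Every $x\in G(B)$ has a unique closest solution $H(x)$, which is smooth in $x$. With $t=\|H(x)-y_0\|$ and $\varepsilon=\|x-x_0\|$,*
$$\sigma t-\frac{\beta t^2}2\le\varepsilon,\qquad t\le\frac{4\varepsilon}{3\sigma},\qquad\|H(x)-y_0-A^\dagger(x-x_0)\|\le\frac{4\beta\varepsilon^2}{\sigma^3}. \tag{3.3}$$
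2. *Suppose that $\beta\rho^2\le\delta$, where $\sigma=0$ is allowed. Then*
$$\alpha\min\{\delta/\sigma,\rho\}\le E(\delta,\rho)\le2\min\{\delta/\sigma,\rho\}.$$
*The upper bound holds for every $G$ as above. The lower bound holds with $\alpha=1/3$ if $G$ is holomorphic, and with $\alpha=1/(768\,r^4(\ell-1)^4)$ if $G$ is a real polynomial map of degree at most $\ell$, where $\ell\ge2$.*

Extending $G$ beyond $B$ changes nothing, because any additional solutions are farther from $y_0$.

The lower bound allows one to pass from a single noise level to the limit.

**Corollary 3.5.** *In Theorem 3.3, let $\mathcal P$ be analytic. Suppose that $E(\delta,\sqrt\delta)+\delta<\sqrt\delta/C$ for one value $0<\delta\le C^{-2}$. Then $p_0$ is regular, and $\gamma$ is within a factor $C$ of $1+E(\delta,\sqrt\delta)/\delta$.*

*Proof.* Take $\rho=\sqrt\delta$ in (3.2). The lower bound and the hypothesis force the minimum to equal $\gamma\delta$. Divide (3.2) by $\delta$. ∎

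In particular, an analytic problem with $E(\delta,\sqrt\delta)=o(\sqrt\delta)$ has constant rank near $p_0$.

### 3.1 Proof of Theorem 3.4

We translate so that $x_0=0$ and $y_0=0$.

*Proof of item 1.* A holomorphic map is a real map of twice the rank with each singular value repeated, so we may work over $\mathbb R$. Let $\Pi$ be the orthogonal projection onto the $r$-dimensional space $\operatorname{im}A$, and let $G_1=\Pi G:B\to\operatorname{im}A$.

For $w\in B$ we have $\|DG_1(w)-A\|\le\beta\|w\|<\sigma/2$. Hence $DG_1(w)$ is surjective and its $r$th singular value exceeds $\sigma/2$. Since $\operatorname{rank}DG\le r$, it follows that $\ker DG=\ker DG_1$. Thus $G$ is constant on each connected component of a fibre of $G_1$.

Each such component is closed in $B$, so it contains a point $h$ of least norm. This point satisfies the Lagrange condition
$$h=DG_1(h)^T\nu,\qquad\|\nu\|\le2\|h\|/\sigma<1/\beta. \tag{3.4}$$
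The function $w\mapsto\frac12\|w\|^2-\langle\nu,G_1(w)\rangle$ therefore has a positive definite Hessian on $B$ and a critical point at $h$. So $h$ is the unique point of least norm in the *entire* fibre. This applies to every component, so the fibre is connected.

Consequently, $G=g\circ G_1$ for a map $g$ on the open set $G_1(B)$. This map is smooth because $G_1$ is a submersion, and $\Pi g$ is the identity. Thus $G(B)$ is a graph, $G$ and $G_1$ have the same fibres, and $H(x)=h$ is well defined.

Consider the system $h=DG_1(h)^T\nu$, $G_1(h)=\Pi x$. Its Jacobian with respect to $(h,\nu)$ is invertible, because the above Hessian is positive definite and $DG_1(h)$ is surjective. By the preceding argument, every solution with $h\in B$ gives the closest point. The implicit function theorem shows that $H$ is smooth.

Next, let $0\le\tau<\rho$ and let $u\in\operatorname{im}A$ satisfy $\|u\|\le\sigma\tau-\beta\tau^2/2$. The map $z\mapsto A^\dagger(u+Az-G_1(z))$ takes the closed ball of radius $\tau$ in $(\ker A)^\perp$ into itself. By Brouwer's theorem it has a fixed point, which solves $G_1(z)=u$. This proves the claim about $G_1(B)$.

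It also shows that $\sigma t-\beta t^2/2\le\|\Pi x\|\le\varepsilon$, since otherwise some $\tau<t$ would give a shorter solution than $h$. As $\beta t<\sigma/2$, we obtain $t\le4\varepsilon/(3\sigma)$.

Finally, $h-A^\dagger x$ is the sum of the orthogonal vectors
$$A^\dagger(Ah-G(h))\quad\text{and}\quad(I-A^\dagger A)(DG_1(h)-A)^T\nu.$$
By Taylor's theorem and (3.4), their norms are at most $\beta t^2/(2\sigma)$ and $2\beta t^2/\sigma$. The last estimate in (3.3) follows from $\frac{\sqrt{17}}2\cdot\frac{16}9<4$. ∎

For the lower bound in the real case, we use the following property. A number $\mu\ge r$ is a *Markov constant* of $G$ on a ball if every linear combination $f$ of minors of $DG$ of orders $1,\dots,r$ satisfies
$$|Df(w)[w'-w]|\le\mu\max_{[w,w']}|f| \tag{3.5}$$
on every segment $[w,w']$ in the ball. By the Cauchy–Binet formula, this property is preserved under invertible affine changes of coordinates in the domain and codomain.

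**Proposition 3.6.** *Let $G$ be a map on $B_\rho$ with $G(0)=0$ and $\|D^2G\|\le\beta$. Suppose that $\operatorname{rank}DG\ge r\ge1$ on a dense subset and that $\beta\rho^2\le\delta$, where $\delta>0$. Put $\sigma=\sigma_r(DG(0))$. Assume one of the following.*

- *$G$ is holomorphic, and $\alpha=1/3$.*
- *$G$ is real and smooth with Markov constant $\mu$, and $\alpha=1/(192\mu^2)$.*

*Then there is a $y\in B_\rho$ with $\|G(y)\|\le\delta$ such that every $y'\in B_\rho$ with $G(y')=G(y)$ satisfies $\|y'\|\ge\alpha\min\{\delta/\sigma,\rho\}$.*

*Proof.* We first normalise the problem. Replace $\rho$ by $\min\{\delta/\sigma,\rho\}$, and then $G$ by $y\mapsto G(\rho y)/\delta$. This reduces the claim to the case $\rho=\delta=1$, $\beta\le1$ and $\sigma\le1$.

Let $s$ be the number of singular values of $DG(0)$ that exceed $1$, so that $s<r$. In bases of singular vectors, write $y=(z,v)$ and $G=(G_1,G_2)$, where $z$ and $G_1$ have $s$ components. Then
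$$DG(0)=\operatorname{diag}(A_1,A_2),\qquad\|A_1^{-1}\|\le1,\qquad\|A_2\|\le1.$$
If $s=0$, the first blocks are absent and their determinants are $1$.

Put $T(\zeta,v)=(A_1^{-1}\zeta,v)$ and $\widetilde G=G\circ T$. Since $\|T\|\le1$, the map $\widetilde G$ is defined on $B_1$, with $\|D^2\widetilde G\|\le1$ and $D\widetilde G(0)=\operatorname{diag}(I,A_2)$. In the real case, it has Markov constant $\mu$.

*Straightening the fibres.* Let $\lambda=1/2$ in the holomorphic case and $\lambda=1/(8\mu)$ in the real case. For $w=(\zeta,v)$, put $\Psi(w)=(\widetilde G_1(w),v)$. Then
$$\|D\Psi(w)-I\|\le\|w\|,\qquad\|\Psi(w)-w\|\le\|w\|^2/2. \tag{3.6}$$
So $\Psi$ is a diffeomorphism from $B_\lambda$ onto its image. The image contains $\Omega:=B_{\lambda-\lambda^2/2}$, because for $\omega\in\Omega$ the map $w\mapsto\omega+w-\Psi(w)$ is a contraction of $\overline B_\lambda$ with values in $B_\lambda$.

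Define $g=\widetilde G_2\circ\Psi^{-1}$ on $\Psi(B_\lambda)$, so that $\widetilde G(\Psi^{-1}(u,v))=(u,g(u,v))$. The derivative $\partial_vg$ at $\Psi(w)$ is the Schur complement
$$\Sigma(w)=\partial_v\widetilde G_2-\partial_\zeta\widetilde G_2\,(\partial_\zeta\widetilde G_1)^{-1}\partial_v\widetilde G_1.$$
Since $\operatorname{rank}D\widetilde G=s+\operatorname{rank}\Sigma$ and $r>s$, the matrix $\Sigma$ is nonzero on a dense set.

Suppose that the proposition is false. We claim that then

> (∗) for every $(u,v)\in\Omega$ with $\|u\|+\alpha+\alpha^2/2<\lambda$, there is a $v'$ with $\|v'\|<\alpha$ and $g(u,v')=g(u,v)$.

Indeed, $y=T\Psi^{-1}(u,v)$ satisfies $\|y\|<1$ and $\|G(y)\|\le\lambda+\lambda^2/2\le1$. So there is a $y'=(z',v')$ with $\|y'\|<\alpha$ and $G(y')=(u,g(u,v))$. Taylor's theorem gives $\|A_1z'-u\|\le\alpha^2/2$. Hence $w'=T^{-1}y'=(A_1z',v')$ lies in $B_\lambda$, and $\Psi(w')=(u,v')$. This proves (∗).

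*The holomorphic case.* Here $\Omega=B_{3/8}$. Choose $u$ with $\|u\|<1/24$ such that some component $f$ of $g(u,\cdot)$ is nonconstant on $\|v\|\le1/3$. Let $v$ maximise $|f|$ on this closed ball. By the maximum principle, $|f(v')|<|f(v)|$ whenever $\|v'\|<1/3$. Since $\frac1{24}+\frac13+\frac1{18}<\frac12$, this contradicts (∗).

*The real case.* Put $\eta=\lambda^2$, so that $\alpha=\eta/3$. Let
$$\Delta=\det\partial_\zeta\widetilde G_1,\qquad P=\Delta\cdot\Sigma,\qquad M=\max_{\overline B_\lambda}\|P\|>0.$$
The entries of $P$ are minors of $D\widetilde G$ of order $s+1\le r$. By (3.6) and $s\lambda\le1/8$, on $\overline B_\lambda$ we have
$$\tfrac78\le(1-\lambda)^s\le\Delta\le(1+\lambda)^s\le\tfrac87.$$
In particular, $\|\partial_vg\|\le\frac87M$ on $\Omega$.

Choose $w^\circ\in\overline B_\lambda$ and unit vectors $a,e$ such that $f=a^TPe$ satisfies $f(w^\circ)=M$. As in Wilhelmsen's argument [18], apply (3.5) at $w\in\overline B_\lambda$ with two antipodal boundary points $w'$ and subtract. This gives
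$$\|Df(w)\|\le\frac{\mu M}\lambda=\frac M{8\eta}.$$

Write $(u,v_0)=(1-2\lambda)w^\circ$. This point has norm at most $\lambda-2\eta$ and lies within $2\eta$ of $w^\circ$. For $|t|\le\eta$, the point $(u,v_0+te)$ thus lies in $\Omega$. By (3.6), its preimage under $\Psi$ is within $2\eta+\eta+\eta/2$ of $w^\circ$, so $f\ge\frac9{16}M$ at that preimage. Integrating $a^T(\partial_vg)e=f/\Delta$ over $t$ gives
$$\|g(u,v_0+\eta e)-g(u,v_0-\eta e)\|\ge2\eta\cdot\tfrac9{16}M\cdot\tfrac78=\tfrac{63}{64}\eta M.$$

By (∗), the same two values of $g$ occur at points $(u,v'_\pm)$ with $\|v'_\pm\|<\eta/3$. The segment joining these points lies in $\Omega$. Therefore the same difference is at most
$$\tfrac{2\eta}3\cdot\tfrac87M=\tfrac{16}{21}\eta M,$$
which is a contradiction. ∎

*Proof of item 2.* If $2\beta\rho\le\sigma$, the upper bound follows from (3.3) and $E\le\rho$. Otherwise $\sigma\rho<2\beta\rho^2\le2\delta$, and it follows from $E\le\rho$ alone.

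Holomorphic and polynomial maps attain their maximal rank on a dense set, so Proposition 3.6 applies. This settles the holomorphic case. For a polynomial map, the minors in (3.5) have degree at most $N=r(\ell-1)$. Markov's inequality [1] states that $\max_{[0,1]}|p'|\le2N^2\max_{[0,1]}|p|$ for every polynomial $p$ of degree at most $N$. Hence $\mu=2r^2(\ell-1)^2$ is a Markov constant, which gives the stated $\alpha$. ∎

### 3.2 Proof of Theorem 3.3

We need two lemmas. The first, a Morse lemma with parameters, turns a smooth problem into an inverse problem without distorting distances from $p_0$.

**Lemma 3.7.** *Let $\mathcal P$ be a smooth problem of dimension $n$ and let $p_*\in\mathcal P$. There is a $\beta\ge1$ with the following property. For every $p_0\in\mathcal P$ sufficiently close to $p_*$, the set $\{p\in\mathcal P\mid d(p_0,p)<1/\beta\}$ has a smooth parametrisation $w\mapsto(x(w),y(w))$ by $B_{1/\beta}\subseteq\mathbb R^n$ such that*
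$$G(w)=\log_{x_0}x(w)\quad\text{and}\quad J(w)=\log_{y_0}y(w)$$
*have second derivatives bounded by $\beta$ and satisfy $\|G(w)\|^2+\|J(w)\|^2=\|w\|^2$.*

*Proof.* Let $\varphi$ be a local parametrisation of $\mathcal P$ with $\varphi(0)=p_*$. The function $\psi(t,h)=d(\varphi(t),\varphi(t+h))^2$ is smooth near the origin. Taylor's theorem gives
$$\psi(t,h)=h^TQ(t,h)h,\qquad Q(t,h)=\int_0^1(1-\tau)\,\partial_h^2\psi(t,\tau h)\,d\tau.$$
Here $Q(t,0)$ is the Gram matrix of the induced metric, so it is positive definite. With $w=Q(t,h)^{1/2}h$, the map $(t,h)\mapsto(t,w)$ is a diffeomorphism near the origin, and $\|w\|^2=\psi(t,h)$.

For $p_0=\varphi(t)$, use the parametrisation $w\mapsto\varphi(t+h(t,w))$. It is smooth jointly in $(t,w)$, so the second derivatives of $G$ and $J$ are bounded near the origin. Since $\mathcal P$ is embedded, the parametrisation covers all points of $\mathcal P$ within some fixed distance of $p_0$ when $t$ is small. Take $\beta$ large enough. ∎

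The second lemma provides Markov constants for analytic maps.

**Lemma 3.8.** *Let $V$ be a finite-dimensional space of real-analytic functions on a neighbourhood of a closed ball $\overline B$. There is a $\mu$ such that (3.5) holds for all $f\in V$ and $w,w'\in\overline B$.*

*Proof.* Fix a basis $f_i$ of $V$. Let $\theta=(a,w,e)$, where $a$ and $e$ are unit vectors and $w\in\overline B$, and put $\phi(\theta,t)=\sum_ia_if_i(w+te)$.

Fix $\theta_*$. The ring of real-analytic germs at $(\theta_*,0)$ is Noetherian [17], so the chain of ideals generated by $\phi,\partial_t\phi,\dots,\partial_t^j\phi$ stabilises. Hence, for some $N\ge2$,
$$\partial_t^N\phi=\sum_{j<N}c_j\,\partial_t^j\phi$$
near $(\theta_*,0)$, with bounded functions $c_j$.

For $\theta$ near $\theta_*$ and small $l>0$, let $\psi(\tau)=\phi(\theta,l\tau)$ on $[0,1]$. Write $|\psi|_*=\max_{j<N}\|\psi^{(j)}\|_\infty$. The differential equation gives $\|\psi^{(N)}\|_\infty\le b\,l\,|\psi|_*$, with $b$ independent of $\theta$ and $l$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $N$ give
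$$|\psi|_*\le b_N(\|\psi\|_\infty+\|\psi^{(N)}\|_\infty),$$
where $b_N$ depends only on $N$. If $b\,b_Nl\le1/2$, it follows that $|\psi'(0)|\le2b_N\|\psi\|_\infty$. This is (3.5) for the segment $[w,w+le]$.

The set of parameters $\theta$ is compact, so (3.5) holds with one constant on all segments of length at most some $l_0>0$. For a longer segment, apply it to the initial piece of length $l_0$. This multiplies the constant by at most $\operatorname{diam}\overline B/l_0$. ∎

*Proof of Theorem 3.3.* All three assertions remain true when $C$ is increased. By compactness, it suffices to prove them for $p_0$ near a given point $p_*$.

Take $\beta$, $G$ and $J$ from Lemma 3.7, and put $A=DG(0)$ and $A'=DJ(0)$. The map $(A,A')$ is an isometry onto $T_{p_0}\mathcal P$. At a regular point, we therefore have $K=A'A^\dagger$ and
$$\|A^\dagger\dot x\|^2=\|\dot x\|^2+\|K\dot x\|^2\quad\text{for }\dot x\in\operatorname{im}A.$$
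Thus $\sigma_r(A)=1/\gamma$. This identity also holds at singular points, where both sides vanish.

*Item 1.* For fixed $x$, minimising $d_{\mathcal Y}(y_0,y)$ over $S_x$ is the same as minimising $d(p_0,(x,y))$. In the parametrisation, this means minimising $\|w\|$ subject to $G(w)=\xi:=\log_{x_0}x$.

If $\rho\le1/(2\beta\gamma)$, item 1 of Theorem 3.4 applies to $G$ on $B_\rho$. It gives the assertions on $\widehat{\mathcal X}$ and a unique minimiser $h$, smooth in $x$, with
$$\|h\|\le\tfrac43\gamma\|\xi\|,\qquad\|h-A^\dagger\xi\|\le4\beta\gamma^3\|\xi\|^2. \tag{3.7}$$
Now $\log_{y_0}H(x)=J(h)$. Moreover, $\|A'\|\le1$ and $\|J(h)-A'h\|\le\beta\|h\|^2/2\le\beta\gamma^2\|\xi\|^2$. This proves (3.1) with the constant $5\beta$.

*Item 2.* Let $\gamma\delta\le\rho\le1/(4\beta\gamma)$. Every pair in the definition of $E$ is within $2\rho$ of $p_0$. Item 1 gives $E\le\kappa\delta+5\beta\gamma^3\delta^2$.

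For the reverse inequality, choose a unit vector $\dot x\in\operatorname{im}A$ with $\|K\dot x\|=\kappa$. Put $t=\delta-\beta\gamma^2\delta^2/2>0$ and $w=tA^\dagger\dot x$, so that $\|w\|=\gamma t<\rho$. The vector $\xi=G(w)$ satisfies $\|\xi-t\dot x\|\le\beta\gamma^2\delta^2/2$. Hence $\|\xi\|\le\delta$ and $\|K\xi\|\ge\kappa\delta-\beta\gamma^3\delta^2$. By (3.1), $E\ge\kappa\delta-6\beta\gamma^3\delta^2$.

*Item 3, upper bound.* If $4\beta\gamma\rho\le1$, then (3.7) gives $E\le\frac43\gamma\delta$. Otherwise, $E\le\rho\le4\beta\gamma\rho^2\le4\beta\gamma\delta$. Since also $E\le\rho$ and $\delta\le\min\{\gamma\delta,\rho\}$, the upper bound follows.

*Item 3, lower bound.* The metrics need not be analytic, so we use different coordinates. Take an analytic parametrisation $\varphi$ of $\mathcal P$ with $\varphi(0)=p_*$ and an analytic chart $\chi$ of $\mathcal X$ at $\pi(p_*)$. After shrinking and rescaling, both are bi-Lipschitz and $G_*=\chi\circ\pi\circ\varphi$ is analytic near $\overline B_2$. Its Jacobian has rank $r$ on a dense set, and Lemma 3.8 gives it a Markov constant $\mu$ on $\overline B_2$.

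There is a $b\ge1$ such that, for every $p_0=\varphi(t)$ with $\|t\|\le1$:

- $\|h\|/b\le d(p_0,\varphi(t+h))\le b\|h\|$ for $\|h\|<1$, and all other points of $\mathcal P$ are at distance at least $1/b$ from $p_0$;
- $d_{\mathcal X}(x_0,x)\le b\|\chi(x)-\chi(x_0)\|$ for $x$ in the chart;
- $\|D^2G_*\|\le b$ on $\overline B_2$, and $\sigma_r(DG_*(t))\le b/\gamma$.

The last inequality holds because $\sigma_r(D\pi(p_0))=1/\gamma$ and the differentials of $\varphi$ and $\chi$ are bounded.

Apply Proposition 3.6 to $h\mapsto G_*(t+h)-G_*(t)$, with radius $\rho/b$ and noise level $\delta/b$. This is permitted because $b(\rho/b)^2\le\delta/b$. We obtain a pair $(x,y)\in\mathcal P$ with $d_{\mathcal X}(x_0,x)\le\delta$ and $d_{\mathcal Y}(y_0,y)<\rho$, such that every $y'\in S_x$ satisfies
$$\delta+d_{\mathcal Y}(y_0,y')\ge d(p_0,(x,y'))\ge\frac{\min\{\gamma\delta,\rho\}}{192\mu^2b^3}.$$
Solutions outside $\varphi(t+B_{\rho/b})$ satisfy this too, as they are at distance at least $\rho/b^2$ from $p_0$. This proves (3.2). ∎

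## 4 Sharpness of the estimates

**Example 4.1** (the regular regime). Let $G(y)=(y_2^2-y_1^2)/2$ and $y_0=(-\sigma,0)$ with $\sigma>0$, so that $\beta=1$ and $\kappa=1/\sigma$. For the input $x_0+\varepsilon$, the increment $h=y-y_0$ solves
$$\sigma h_1-h_1^2/2+h_2^2/2=\varepsilon.$$

If $0\le\varepsilon<3\sigma^2/8$, uniqueness and symmetry force $h_2=0$ at the closest solution. Hence
$$h_1=\sigma-\sqrt{\sigma^2-2\varepsilon}\ge\frac\varepsilon\sigma+\frac{\varepsilon^2}{2\sigma^3},$$
and the first inequality in (3.3) is an equality.

For any solution, $\|h\|^2/2-\varepsilon=h_1^2-\sigma h_1$, which is smallest when $h_1=\sigma/2$. So for $\varepsilon>3\sigma^2/8$ there are two closest solutions, with increments $(\sigma/2,\pm\sqrt{2\varepsilon-3\sigma^2/4})$.

Thus the radii $\sigma/(2\beta)$ and $3\sigma^2/(8\beta)$ provided by Theorem 3.4 are optimal. Letting $\sigma\to0$ shows that the powers $\gamma^{-1}$, $\gamma^{-2}$ and $\gamma^3$ in item 1 of Theorem 3.3 are optimal as well.

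**Example 4.2** (the range of $\rho$). For $G(y)=y^q$ at the origin, $E(\delta,\rho)=\min\{\delta^{1/q},\rho\}$. These maps have the same Jacobian at the origin for all $q\ge2$. Hence, when $\rho$ is much larger than $\sqrt\delta$, the Jacobian no longer determines the order of $E$.

**Example 4.3** (the degree). Let $G$ be the Chebyshev polynomial of odd degree $\ell\ge3$. Take $y_0=0$, $\rho=1$ and $\beta=\delta=\ell^4$, so that $\sigma=\ell$ and $\min\{\delta/\sigma,\rho\}=1$. Every value in $[-1,1]$ is attained with $|y|\le\sin(\pi/(2\ell))$, so $E\le\pi/(2\ell)$. In the real case, $\alpha$ must therefore decay at least like $1/\ell$. We have not determined its optimal dependence on $r$ and $\ell$.

**Example 4.4** (the hypotheses). The map $G(u,v)=(u,e^{-1/u^2}\sin(v/u))$, extended by zero at $u=0$, is smooth and singular at the origin. Each of its values is attained with $|v|\le\pi|u|/2$, so $E(\delta,\rho)\le2\delta$. Thus (3.2) fails without analyticity.

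For the problem $y^3=x^2$ at the origin, $E(\delta,\sqrt\delta)=\delta^{2/3}$ when $\delta<1$. Thus (3.2) also fails, for any value of $\gamma$, if $\mathcal P$ is merely an algebraic set.

## 5 Optimal forward error of two-factor matrix decompositions

Let $G(L,R)=LR$ on $\mathbb R^{m\times k}\times\mathbb R^{k\times n}$, with $1\le k<\min\{m,n\}$ and Frobenius norms on all spaces. Factors of full rank were treated asymptotically in [7, Section 5]. Here the factors and the noise level are arbitrary.

**Corollary 5.1.** *Let $X_0=L_0R_0$, $\sigma=\min\{\sigma_k(L_0),\sigma_k(R_0)\}$ and $r=k(m+n-k)$. For every $\delta>0$,*
$$\frac1{768\,r^4}\min\{\delta/\sigma,\sqrt\delta\}\le E(\delta,\sqrt\delta)\le2\min\{\delta/\sigma,\sqrt\delta\}.$$
*For complex matrices, the first constant can be replaced by $1/3$. If $X$ has a factorisation at distance less than $\sigma/2$ from $(L_0,R_0)$, then its closest factorisation is unique and lies within $4\|X-X_0\|_F/(3\sigma)$ of $(L_0,R_0)$.*

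*Proof.* The Cauchy–Schwarz inequality gives $\|D^2G\|\le1$. As observed in [7], $DG\,DG^*$ is a Kronecker sum with eigenvalues $\sigma_i(L_0)^2+\sigma_j(R_0)^2$ for $i\le m$ and $j\le n$. Here singular values of index greater than $k$ are zero. Only the $r$ eigenvalues with $i\le k$ or $j\le k$ can be nonzero, and the smallest of these is $\sigma^2$. Apply Theorem 3.4 with $\beta=1$ and $\ell=2$. ∎

The map $G$ is open onto its image at $(L_0,R_0)$ precisely when $L_0$, $R_0$ and $L_0R_0$ have the same rank. This is shown in [14, Theorem 8] and [12, Theorem 2.3 and Proposition 2.8]. At the singular points of this kind, the order $\sqrt\delta$ is exact for every fixed $\rho$, and we can compute its coefficient.

**Proposition 5.2.** *Suppose that $L_0$, $R_0$ and $L_0R_0$ all have rank $k-s$ with $s\ge1$. Let $\theta_1\le\dots\le\theta_s$ be the principal angles between $\ker L_0$ and $\ker R_0^T$. For every fixed $\rho>0$,*
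$$E(\delta,\rho)^2=\frac{2\delta}{\sqrt s}\sum_{i=1}^s\frac1{\cos\theta_i}+O(\delta^{3/2})\quad\text{as }\delta\to0.$$

*Proof.* After orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$, we have
$$L_0=\begin{bmatrix}L_1\\0\end{bmatrix},\qquad R_0=\begin{bmatrix}R_1&0\end{bmatrix},$$
where $Z=L_1R_1$ is invertible of order $k-s$. Choose orthonormal bases $N$ of $\ker L_0$ and $N'$ of $\ker R_0^T$ with $N'^TN=\Gamma:=\operatorname{diag}(\cos\theta_i)$. This matrix is invertible because $\ker L_0\cap\operatorname{im}R_0=\{0\}$.

Let $W$ have rank at most $s$, with singular value decomposition $W=U\Lambda V^T$, where $\Lambda=\operatorname{diag}(w_1,\dots,w_s)$ is nonincreasing. Put $A=U(\Lambda\Gamma^{-1})^{1/2}$ and $B=(\Lambda\Gamma^{-1})^{1/2}V^T$. Then
$$\begin{bmatrix}L_1\\AN'^T\end{bmatrix}\begin{bmatrix}R_1&NB\end{bmatrix}=\begin{bmatrix}Z&0\\0&W\end{bmatrix}. \tag{5.1}$$
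The sequences $w_i$ and $1/\cos\theta_i$ are oppositely ordered. By Chebyshev's sum inequality and Cauchy–Schwarz, the squared distance from this factorisation to $(L_0,R_0)$ is
$$2\sum_i\frac{w_i}{\cos\theta_i}\le\frac{2\|W\|_F}{\sqrt s}\operatorname{tr}\Gamma^{-1}. \tag{5.2}$$

For the upper bound, let $X$ have rank at most $k$ with $\|X-X_0\|_F\le\delta$. The Schur complement $W=X_{22}-X_{21}X_{11}^{-1}X_{12}$ has rank at most $s$ and norm at most $\delta+O(\delta^2)$. Moreover,
$$X=\begin{bmatrix}X_{11}Z^{-1}&0\\X_{21}Z^{-1}&I\end{bmatrix}\begin{bmatrix}Z&0\\0&W\end{bmatrix}\begin{bmatrix}I&X_{11}^{-1}X_{12}\\0&I\end{bmatrix}.$$
The outer matrices are $I+O(\delta)$. Absorbing them into the factors in (5.1) moves those factors by $O(\delta)$, so (5.2) gives the upper bound.

For the lower bound, take $X=\operatorname{diag}(Z,W)$ with $W=\tau\operatorname{diag}(I_s,0)$ and $\tau=\delta/\sqrt s$. By (5.1), its closest factorisation is within $O(\sqrt\delta)$ of $(L_0,R_0)$. Let $L_2$ be the lower block of its left factor and $R_2$ the right block of its right factor.

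The off-diagonal blocks of $X$ vanish, so $L_2R_1=O(\delta)$ and $L_1R_2=O(\delta)$. With $A=L_2N'$ and $B=N^TR_2$, this gives $L_2=AN'^T+O(\delta)$ and $R_2=NB+O(\delta)$. Hence $A\Gamma B=W+O(\delta^{3/2})$.

Let $A_1$ consist of the first $s$ rows of $A$, and $B_1$ of the first $s$ columns of $B$. Then $W_1:=A_1\Gamma B_1=\tau(I+O(\sqrt\delta))$ is invertible, and $\Gamma^{-1}=B_1W_1^{-1}A_1$. Therefore
$$\operatorname{tr}\Gamma^{-1}\le\|W_1^{-1}\|\,\|A_1\|_F\|B_1\|_F\le\frac{1+O(\sqrt\delta)}{2\tau}\left(\|L_2\|_F^2+\|R_2\|_F^2\right).$$
The last sum is at most the squared distance to $(L_0,R_0)$, which proves the lower bound. ∎

If $L_0^TL_0=R_0R_0^T$, all the angles vanish and $E(\delta,\rho)^2\sim2\sqrt s\,\delta$. Thus balanced factorisations, which minimise the latent condition number at full rank [7, Section 5], also minimise the coefficient in Proposition 5.2.

## 6 Optimal forward error of orthogonal Tucker decompositions

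Let $\mathrm{St}(n,k)$ denote the $n\times k$ matrices with orthonormal columns. Consider
$$G(U_1,\dots,U_N,\mathcal S)=(U_1\otimes\dots\otimes U_N)\mathcal S$$
on $\mathrm{St}(n_1,k_1)\times\dots\times\mathrm{St}(n_N,k_N)\times\mathbb R^{k_1\times\dots\times k_N}$, with the metrics induced by the Frobenius inner products. Assume that cores of multilinear rank $(k_1,\dots,k_N)$ exist and that $k_i<n_i$ for some $i$. The core $\mathcal S$ itself may have any multilinear rank. Write $\mathcal S_{(i)}$ for its $i$th flattening and put
$$\sigma=\min_{i:\,k_i<n_i}\sigma_{k_i}(\mathcal S_{(i)}).$$

**Corollary 6.1.** *There is a constant $C$, depending only on the $n_i$ and $k_i$, such that every decomposition with $\|\mathcal S\|_F\le1$ satisfies*
$$C^{-1}\min\{\delta/\sigma,\sqrt\delta\}\le E(\delta,\sqrt\delta)+\delta\le C\min\{\delta/\sigma,\sqrt\delta\}$$
*for all $0<\delta\le C^{-2}$. If $0<\delta\le\sigma^2/C$, then also*
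$$|E(\delta,\sigma/C)-\delta/\sigma|\le C^2\delta^2/\sigma^3.$$

*Proof.* By [7, Proposition 6.2 and its proof], $DG$ has a constant rank $r$ on the decompositions whose core has full multilinear rank, and $\sigma_r(DG)=\min\{1,\sigma\}$ there. These decompositions are dense. So $r$ is the maximal rank, and the formula holds everywhere by continuity.

If $\|\mathcal S\|_F\le1$, then $\sigma\le1$. Hence $\kappa=1/\sigma$ and $\kappa\le\gamma\le\sqrt2\,\kappa$. These decompositions form a compact set, and the domain has finitely many components. Apply item 3 of Theorem 3.3 on each component to obtain the first estimate.

For the second, let $C_0$ be the constant of that theorem and take $C\ge3C_0$. For $\delta\le\sigma^2/(2C)$, item 2 applies with $\rho=\sigma/C$ and gives the claim. For $\sigma^2/(2C)<\delta\le\sigma^2/C$, both $E(\delta,\sigma/C)$ and $\delta/\sigma$ lie in $[0,\sigma/C]$. Their difference is then at most $\sigma/C\le4C\delta^2/\sigma^3$, and it suffices to take $C\ge4$ as well. ∎

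A rank deficiency of the core therefore causes errors of order at least $\sqrt\delta$ exactly when it occurs in a mode with $k_i<n_i$. A deficiency confined to the uncompressed modes leaves the problem regular.
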